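# Hyperparameter tuning for nonlinear support vector machines remains NP-hard on noisy planar data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mathematical Program with Complementarity Constraints (MPCC) that chooses the two hyperparameters of a Gaussian-kernel Support Vector Machine (SVM) by minimising the hinge loss on a validation set. We prove that, in every fixed dimension $d\ge2$, it is NP-hard to distinguish an optimal loss of at most $0.01$ from one of at least $1/3$. This remains true when every data point is moved arbitrarily by an inverse polynomial distance. Hence no method solves the problem in smoothed polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also determine the effect of the dimension when the bandwidth has a polynomial range. Under the randomised Exponential Time Hypothesis, the smoothed complexity for $n$ points in fixed dimension $d$ is $\exp(n^{1/d})$, up to logarithmic factors in the exponent. Grid search attains this bound, and it takes smoothed polynomial time once $d\ge n^{\Omega(1)}$.

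**Keywords:** Mathematical program with complementarity constraints, Hyperparameter optimisation, Support vector machines, Smoothed analysis

## 1 Introduction

Replacing the training problem of an SVM by its optimality conditions turns hyperparameter selection into an MPCC [1, 6]. For the Gaussian kernel, with regularisation parameter $C$ and bandwidth parameter $\gamma$, Ward, Zemkoho and Ahipaşaoğlu [20] verify a constraint qualification under which feasible limits of penalisation and relaxation are stationary. In their experiments, the quality of the limit depends strongly on the starting point. This leaves a basic question: can any method find nearly optimal hyperparameters efficiently, at least on data that contain some noise?

Several worst-case results are known for related problems. The regularisation path of the SVM [10] can have exponentially many pieces [9], and so can that of the Lasso [13]. Bilevel programming is hard in general [3], and linear bilevel programming is NP-hard with a single upper-level variable [18]. The closest result to ours is due to Sharma [15], who proves weak NP-hardness of tuning the scalar Lasso penalty. Constructions with few parameters typically use numbers of exponential precision, which noise destroys. Indeed, in the smoothed model of Spielman and Teng [16], the Lasso path has polynomial length [12]. One might therefore expect the MPCC of [20], with only two hyperparameters, to be tractable on perturbed data.

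We show that this expectation is false; cf. Theorem 4.1. From a Boolean formula we construct labelled points in the plane whose optimal validation loss is almost zero if the formula is satisfiable, and at least $1/3$ otherwise. The second statement covers all $C\ge0$ and $\gamma\ge0$. Both statements survive every perturbation of inverse polynomial size.

The hardness depends on the dimension. Let $\nu$ be the least integer with $\binom{\nu+d}{d}\ge n$. Under Gaussian noise of size $\sigma$, and for a polynomial range of $\gamma$, a grid of $(nd/\sigma)^{O(\nu)}$ points suffices; cf. Theorem 5.1. For fixed $d$ this nearly matches our lower bound, and for $d\ge n^{\Omega(1)}$ it is polynomial.

The reduction has three ingredients.

- A small cluster with alternating labels forces an exponentially large decision function. This supplies the precision that the data lack.
- On a labelled subset of the square grid, the complementarity conditions become a clipped discrete wave equation. Its signals can cross, so it can simulate circuits.
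- The bias of the SVM would overwhelm these signals. We use $C$ to cancel it, while $\gamma$ runs through the truth assignments.

Three ideas are borrowed. Iterated tent maps are a standard source of exponentially many pieces [19]. Quadratic programs with geometrically decreasing weights simulate circuits in [7]. Chebyshev expansions of clustered Gaussians are used in [8].

Section 2 introduces the model and the kernel. Section 3 analyses the clusters and the circuits, and Section 4 applies them to hyperparameter tuning. Section 5 proves the upper bound.

## 2 Preliminaries

### 2.1 The tuning model

The data are $n$ points of $\mathbb R^d$ with labels $\pm1$, split into a training set $\mathcal T$ and a validation set $\mathcal V$. Put
$$k_\gamma(x,x')=e^{-\gamma|x-x'|^2},\qquad \beta_i=y_i\alpha_i,\qquad w=\sum_{i\in\mathcal T}\beta_ik_\gamma(x_i,\cdot),\qquad f=w+b,\qquad Q=\sum_{i\in\mathcal T}\beta_i .$$
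The complementarity conditions of training are
$$0\le\alpha_i\le C,\qquad \alpha_i>0\Rightarrow y_if(x_i)\le1,\qquad \alpha_i<C\Rightarrow y_if(x_i)\ge1. \tag{2.1}$$
We consider the problem
$$\underset{C\ge0,\ \gamma\ge0,\ \alpha,\ b}{\text{minimise}}\quad V=\frac1{|\mathcal V|}\sum_{i\in\mathcal V}\big(1-y_if(x_i)\big)_+\quad\text{subject to (2.1) and }Q=0. \tag{$\mathcal M$}$$
This is the model of [20] for a single training–validation split, with its slack variables eliminated.

Let $H_\gamma$ be the reproducing kernel Hilbert space of $k_\gamma$, with norm $\|\cdot\|$. For $C,\gamma>0$, call $(\alpha,b)$ a *state* if (2.1) holds and $bQ=0$. A state solves the SVM with bias if $Q=0$, and the SVM without bias if $b=0$. Comparing its primal objective with that of $f=0$ gives
$$y_if(x_i)\ge-n\qquad(i\in\mathcal T). \tag{2.2}$$
We say that $g\in H_\gamma$ *separates* a set of points if $y_ig(x_i)\ge1$ on it. If $g$ separates $\mathcal T$, then every state satisfies $\|w\|^2=\sum\alpha_iy_if(x_i)\le\sum\alpha_i\le\langle w,g\rangle$. Hence
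$$\|w\|^2\le\textstyle\sum_i\alpha_i\le\|g\|^2 .\tag{2.3}$$

### 2.2 The Gaussian kernel

We use the following standard facts [17].

- The norm is translation invariant. The functions $x^{\mu}e^{-\gamma|x|^2}$ are orthogonal, with squared norms $\mu!/(2\gamma)^{|\mu|}$.
- If $\gamma'\le\gamma$, then $\|v\|_{H_\gamma}\le(\gamma/\gamma')^{d/4}\|v\|_{H_{\gamma'}}$.
- Every $v\in H_\gamma$ extends to an entire function with $|v(z)|\le\|v\|e^{2\gamma|\operatorname{Im}z|^2}$.

For a unit vector $\omega$, define
$$u_k(t)=\frac{(\sqrt{2\gamma}\,t)^k}{\sqrt{k!}}e^{-\gamma t^2},\qquad e_{k,\omega}(x)=\frac{(\sqrt{2\gamma}\,\omega\cdot x)^k}{\sqrt{k!}}e^{-\gamma|x|^2},\qquad \lambda_k(v,\omega)=\langle v,e_{k,\omega}\rangle .$$
The $e_{k,\omega}$ are orthonormal in $k$, and $\langle e_{k,\omega},e_{k,\omega'}\rangle=(\omega\cdot\omega')^k$. Expanding the exponential gives
$$k_\gamma(t\omega,\cdot)=\sum_ku_k(t)e_{k,\omega},\qquad v(t\omega)=\sum_k\lambda_k(v,\omega)u_k(t). \tag{2.4}$$

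Let $T_l$ be the Chebyshev polynomials. A prime on a sum means that the $T_0$ term is halved. For a radius $r>0$, put
$$A_k=2^{k-1}\sqrt{k!}\,(r\sqrt{2\gamma})^{-k}.$$

**Lemma 2.1.** *Let $\gamma r^2\le1$ and $F(t)=\sum_k\lambda_k(\sqrt{2\gamma}\,t)^k/\sqrt{k!}$, where $|\lambda_k|\le\Lambda$. Write $F(rs)=\sum_l'a_lT_l(s)$. Then $|A_la_l-\lambda_l|\le2\gamma r^2\Lambda$ for all $l$.*

*Proof.* The identity $2^{k-1}s^k=\sum_{j\le k/2}'\binom kjT_{k-2j}(s)$ gives $a_l=\sum_{j\ge0}\binom{l+2j}{j}\lambda_{l+2j}/A_{l+2j}$. Moreover,
$$\binom{l+2j}{j}\frac{A_l}{A_{l+2j}}=\frac{(\gamma r^2/2)^j}{j!}\prod_{i=1}^j\Big(\frac{l+j+i}{l+i}\Big)^{1/2}\le\frac{(\gamma r^2)^j}{j!}.$$
Summing over $j\ge1$ proves the claim. ∎

## 3 Building blocks

In Sections 3 and 4, the dimension $d\ge2$ is fixed and $m$ is a sufficiently large integer. We put
$$\eta=m^{-\kappa},\qquad\delta=\eta^2 .$$
A *perturbation* moves each point by at most $\delta$.

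We write $O^*(Y)$ for a quantity of modulus at most $m^aY$. The exponent $a$ may depend on $d$ and on exponents in the hypotheses, but **never on $\kappa$**. We fix $\kappa$ last, so large that the finitely many terms $O^*(\eta^c)$ below, with constants $c>0$, tend to zero.

### 3.1 Sources

Let $N$ be even, with $m\le N=O(m)$, and put
$$t_k=\cos\frac{(k+1/4)\pi}{N},\qquad0\le k<2N.$$
These nodes are distinct and nonzero, and $T_N(t_k)=(-1)^k/\sqrt2$. The polynomials $T_0,\dots,T_N$ are orthogonal on them. Thus $P=\sum_{l\le N}'a_lT_l$ satisfies
$$\frac1{2N}\sum_k(-1)^kP(t_k)=\frac{a_N}{\sqrt2},\qquad\max_{[-1,1]}|P|\le2(N+1)\max_k|P(t_k)|. \tag{3.1}$$

There is $c_d>0$ such that every $(c_d/N)$-net of the unit sphere carries nonnegative weights that integrate all polynomials of degree at most $N$ exactly [14]. We may assume $c_d\le1/6$. Choose greedily a set $\Omega$ of $O(N^{d-1})$ unit vectors, containing $\omega_0=(1,1,0,\dots,0)/\sqrt2$, such that $\pm\Omega$ is such a net and has separation of order $1/N$.

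A *source* of radius $r\in[\eta/2,\eta]$ consists of the points $rt_k\omega$ with labels $(-1)^k$, for $\omega\in\Omega$. The $2N$ points with a given $\omega$ form the *diameter* $\omega$. After a perturbation, the points are still distinct and lie in the ball $B_r$.

**Lemma 3.1.** *Let $F$ be a bounded function on $B_r$ with the following properties.*

1. *It is within $O^*(\eta)$ of a polynomial of degree at most $3N$.*
2. *For each $\omega\in\Omega$, the function $F(rs\omega)$ is within $O^*(\eta)$ of a polynomial $\sum_{l\le N}'a_l(\omega)T_l(s)$ with $a_N(\omega)=O^*(1)$.*
3. *$y_iF(x_i)\ge-O^*(1)$ on a perturbed source.*

*Then $F=O^*(1)$, and $F$ varies by $O^*(\eta)$ over distances of at most $2\delta$. The mean of $yF$ over any perturbed diameter $\omega$ is $a_N(\omega)/\sqrt2+O^*(\eta)$.*

*Proof.* Let $S=\sup|F|$. By property 1 and Markov's inequality, $F$ varies by $O^*(\eta(1+S))$ over distances of at most $2\delta$. Hence $yF\ge-O^*(1+\eta S)$ at the unperturbed points. By (3.1), the sum of $yF$ over each unperturbed diameter is $O^*(1)$. So $F=O^*(1+\eta S)$ at these points, and by (3.1) again on the whole segments through them.

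Bernstein's inequality on circles centred at the origin shows that the maximum of a polynomial of degree $3N$ on $B_r$ is at most twice its maximum on these segments. Therefore $S=O^*(1+\eta S)$, which gives $S=O^*(1)$. The other claims follow. ∎

From now on, write $A=A_N$ and let $0<\gamma\le m^2$. Since $(3N)!\ge(N!)^3$ and $r\sqrt{2\gamma}=O^*(\eta)$,
$$\sum_{k>3N}\frac{(r\sqrt{2\gamma})^k}{\sqrt{k!}}\le(2^N/A)^3\le A^{-5/2}. \tag{3.2}$$
The monic polynomial $\Pi(t)=2^{1-N}r^NT_N(t/r)$ has all its roots in $[-r,r]$. So its coefficient of $t^{N-j}$ has modulus at most $(Nr)^j$. For even $k$, we also have $\big\||x|^ke^{-\gamma|x|^2}\big\|^2\le(k+1)^dk!/(2\gamma)^k$. It follows that the function $g_0=2T_N(|x|/r)e^{-\gamma|x|^2}$ satisfies
$$\|g_0\|=O^*(A),\qquad y_ig_0(x_i)\ge1.4\ \text{ on every perturbed source}. \tag{3.3}$$

**Lemma 3.2.** *Let $v=\sum\beta_ik_\gamma(x_i,\cdot)$ be a sum over a perturbed source. Let $v'\in H_\gamma$ and $f=v+v'+b$. Suppose that*
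$$\textstyle\sum|\beta_i|=O^*(A^2),\qquad\|v\|=O^*(A),\qquad\|v'\|+|b|=O^*(\eta A),$$
*and that $y_if(x_i)\ge-O^*(1)$ on the source. Then the following hold.*

*(i) On $B_r$, $f$ varies by $O^*(\eta)$ over distances of at most $2\delta$. The mean of $yf$ over any perturbed diameter $\omega$ is $\lambda_N(v,\omega)/(\sqrt2A)+O^*(\eta)$.*

*(ii) For $\sqrt{N/\gamma}\le|x|\le m^2$, we have $v(x)=\big(\lambda_N(v,x/|x|)+O^*(\eta A)\big)u_N(|x|)$.*

*(iii) $\sum\beta_i=q\,\bar\lambda+O^*(\eta A)$, where $\bar\lambda$ is the spherical mean of $\lambda_N(v,\cdot)$ and $1\le q=O^*(1)$.*

*Proof.* Let $F=e^{\gamma|x|^2}f$. In the expansion of Lemma 2.1, the coefficients of $e^{\gamma t^2}$ are $0$ or $2^{-j}\binom{2j}{j}^{1/2}\le1$. So the coefficients of $F(t\omega)$ are $\lambda_k(v,\omega)+O^*(\eta A)$, and they are all $O^*(A)$.

Property 1 of Lemma 3.1 follows from (3.2). Property 2 follows from Lemma 2.1, because $A_{k-1}/A_k=O^*(\eta)$. Thus $F=O^*(1)$ on $B_r$, and (i) follows from the two lemmas. All Chebyshev coefficients of $F$, in every direction, are now $O^*(1)$. Hence Lemma 2.1 also gives
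$$\lambda_k(v,\omega)=O^*(\eta A)\qquad(k<N). \tag{3.4}$$

For $k>N$, we use
$$\Big|\sum_i\beta_ie^{-\gamma|x_i|^2}(\omega\cdot x_i)^{k-N}\,\Pi(\omega\cdot x_i)\Big|\le2^{1-N}r^k\sum_i|\beta_i| .$$
Put $\theta=Nr\sqrt{2\gamma}=O^*(\eta)$ and expand $\Pi$. This yields
$$|\lambda_k|\le\sum_{j=1}^N\theta^j|\lambda_{k-j}|+\theta^{k-N}\sum_i|\beta_i|/A .$$
Let $\Lambda=\|v\|+\sum|\beta_i|/A=O^*(A)$. The bound
$$|\lambda_k(v,\omega)|\le\Lambda(4\theta)^{k-N} \tag{3.5}$$
is trivial for $k\le N$. It follows for $k>N$ by induction, since $\frac13+\frac14<1$.

In the range of (ii), we have $u_k\le u_N$ for $k\le N$ and $u_{k+1}/u_k=O^*(1)$ for all $k$. So (2.4), (3.4) and (3.5) prove (ii).

Finally, $\sum\beta_i=(\gamma/\pi)^{d/2}\int v$. By Stirling's formula,
$$(\gamma/\pi)^{d/2}\int_{\mathbb R^d} u_k(|x|)\,dx=\frac{2^{k/2}\,\Gamma((k+d)/2)}{\sqrt{k!}\ \Gamma(d/2)}\asymp(k+1)^{d/2-3/4}.$$
Integrating (2.4) and using (3.4) and (3.5) proves (iii). ∎

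### 3.2 Circuits

A *pattern* is a finite set of sites $p=(i,j)\in\mathbb Z_{\ge0}^2$, containing $(0,0)$, each of which has a sign. Put $|p|=i+j$. Given numbers $z_p$ that vanish off the pattern, define the *inputs*
$$I_{(0,0)}=1,\qquad I_p=z_{p-(1,0)}+z_{p-(0,1)}-z_{p-(1,1)}\quad(p\ne(0,0)). \tag{3.6}$$
One site of the pattern is called the *attenuator*. Its input and that of its right neighbour are multiplied by $2^{-\gamma/2}$.

We call $z$ a *$\xi$-run* if, at each site of the pattern, $z_p$ is the projection of $I_p+\varepsilon_p$ onto the half-line of the sign of $p$, for some $|\varepsilon_p|\le\xi$.

**Lemma 3.3.** *Let $\varphi$ be a 3-CNF formula with at most $m$ variables and $m$ clauses. In polynomial time, one can construct an integer $U$ with $m\le U=O(m)$, a pattern contained in $\{|p|<20U\}$, and two sites $p_\pm$ with $|p_\pm|=20U$, with the following properties.*

*(i) For all $\xi\ge0$, every $\xi$-run has $\max|z_p|=O^*(1+\xi)$.*

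*(ii) If $\varphi$ is unsatisfiable, every $\xi$-run has $I_{p_+}-I_{p_-}\le-2+O^*(\xi)$.*

*(iii) Let $\varphi$ be satisfiable, and let $\xi$ be at most a suitable inverse power of $m$. Suppose that $\gamma$ and a $\xi$-run vary continuously over a connected space on which $\gamma$ takes both values $1$ and $2$. Then $I_{p_\pm}=\pm1+O^*(\xi)$ at some point of that space.*

*Proof.* Consider the recursion
$$X_1=(4\cdot2^{-\gamma}-1)_+,\qquad X_k^\pm=\big(\pm(6X_k-3)\big)_+,\qquad X_{k+1}=(2-X_k^+-X_k^-)_+ .$$
Give the $k$-th variable the value $X_k^+$ and its negation the value $X_k^-$. Put
$$\Delta=\sum_{\text{clauses}}\big(1-\text{sum of the values of its literals}\big)_+ .$$
Starting from the constant $1$, these quantities need $O(m)$ additions and truncated subtractions, and one multiplication by $2^{-\gamma}$.

Insert copy nodes to make the fan-out at most two, and subdivide each edge twice. We can then classify the edges as *lower* or *upper* so that each node has at most one incoming and one outgoing edge of each kind. We can also arrange that only upper edges are subtracted and that the multiplication lies on a lower edge. Number the nodes $0,\dots,U$ in topological order, padding if necessary. Node $0$ is the constant $1$, and node $U$ subtracts $1$ from $4\Delta$.

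*Layout.* For nodes $k<l$, put $i=10k$ and $j=10l$. Superscripts denote signs.

- Node $k<U$ occupies $(i,i)^+$, $(i+1,i+1)^-$ and $(i+2,i+2)^+$.
- A lower edge from $k$ to $l$ occupies the positive row from $(i+3,i+2)$ to $(j-2,i+2)$, then $(j-1,i+3)^-$, then the positive column from $(j,i+4)$ to $(j,j-1)$. If it carries the multiplication, its site $(i+5,i+2)$ is the attenuator.
- An added upper edge is the mirror image of a lower edge in the diagonal.
- A subtracted upper edge occupies the positive column from $(i+2,i+3)$ to $(i+2,j-3)$, then $(i+3,j-2)^-$, then the positive row from $(i+4,j-1)$ to $(j-2,j-1)$, then $(j-1,j)^-$.

Put $p_-=(10U,10U)$. From a spare copy node $k$ with value $1$, run a positive row from $(i+3,i+2)$ up to, but excluding, $p_+=(20U-i-2,i+2)$.

Different edges meet only at nodes and at crossings of a positive row with a positive column. Crossings lie away from the ends of both segments. Elsewhere along an edge, only the preceding site contributes to (3.6). Thus a straight step copies a value and a diagonal step negates it. At a crossing of values $z,z'\ge0$, the common site receives $z+z'$. The next sites of the row and the column receive $(z+z')-z'$ and $(z+z')-z$, respectively. The site $(j,j)$ receives the signed sum of the incoming edges of node $l$.

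Projections are nonexpansive, so each edge introduces an error $O(U\xi)$. The actual node values therefore satisfy each equation of the recursion, and the formula for $\Delta$, up to $O^*(\xi)$. Likewise,
$$I_{p_+}=1+O^*(\xi),\qquad I_{p_-}=4\Delta-1+O^*(\xi).$$
Since $X_k\le3+O^*(\xi)$ for every $k$, part (i) follows.

For (ii), note that $\min(X_k^+,X_k^-)=O^*(\xi)$. For each variable, declare a literal of smaller value false. Some clause is violated, so $\Delta\ge1-O^*(\xi)$.

For (iii), let $J_0=(\frac16,\frac13)$ and $J_1=(\frac23,\frac56)$. The map $X\mapsto(2-|6X-3|)_+$ sends the endpoints of $J_0$ to $0,1$ and those of $J_1$ to $1,0$, in this order. Let $(s_k)$ be a satisfying assignment. It suffices to find a point where $X_k\in J_{s_k}$ for all $k$, because then $\Delta=O^*(\xi)$.

Suppose there is none. At each point, let $k$ be the first index with $X_k\notin J_{s_k}$. Define
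$$\chi=\pm(-1)^{s_1+\dots+s_{k-1}},$$
with $+$ if $X_k$ lies to the right of $J_{s_k}$ and $-$ if it lies to the left. This function is locally constant. The only case to check is that $X_k$ is an endpoint and nearby points have $X_k\in J_{s_k}$. By assumption, $k$ is then not the last index. At those points $X_{k+1}$ is close to $0$ or $1$, and the endpoint values above show that $\chi$ is unchanged. However, $\chi=1$ where $\gamma=1$, and $\chi=-1$ where $\gamma=2$. This contradicts connectedness. ∎

## 4 Application to hyperparameter tuning

**Theorem 4.1.** *Fix $d\ge2$ and $\tau\in(0,1/3)$. There are a constant $c$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$ with at most $m$ variables and $m$ clauses, it outputs $n=O((m\log m)^d)$ training and validation points in the unit ball of $\mathbb R^d$, with coordinates of $O(\log n)$ bits. After any displacement of each point by at most $n^{-c}$:*

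*(i) if $\varphi$ is satisfiable, $(\mathcal M)$ has a feasible point with $1\le\gamma\le n^2$ and $V\le\tau$;*

*(ii) if $\varphi$ is unsatisfiable, $V\ge1/3$ at every feasible point of $(\mathcal M)$.*

We construct an instance of radius at most $m^2/2$ that tolerates perturbations of size $\delta$, and for which (i) holds with $\gamma\in[1,2]$. Rounding within $\delta/2$ and dividing the coordinates by $m^2$ then gives the theorem. All statements below concern an arbitrary perturbation of this instance.

### 4.1 Modelling a formula

Take the pattern of Lemma 3.3, and put
$$N=50U,\qquad L=20U,\qquad h=\log(1/\eta),\qquad D=\sqrt h,\qquad \ell=\lceil\sqrt m\rceil,\qquad\epsilon=e^{-\gamma h}.$$
The site $p=(i,j)$ is located at $D(\ell+i,\ell+j,0,\dots,0)$. The attenuator is shifted by $\sqrt{(\log2)/2}$ in the second coordinate.

The training set has three parts.

1. The *first source* has centre $0$ and radius $r=\eta$. Its scale $A_N$ is denoted by $A$.
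2. The *second source* has centre $o=-D(U,U,0,\dots,0)$, radius $r'=\eta m^{-a_2/N}$ and reversed labels. Its scale is $A'=m^{a_2}A$. The constant $a_2$ is chosen in Section 4.4, before $\kappa$. No exponent in $O^*$ depends on it.
3. The *circuit* has a point $x_p$ at each site of the pattern, with label $-(-1)^{|p|}\operatorname{sign}(p)$.

Write $w=w_1+w_2+w_3$ accordingly.

**Lemma 4.2.** *There is $K_1\ge1$, depending only on $d$, such that every state satisfies $\|w\|^2\le\sum\alpha_i\le B^2$, where*
$$B=e^{K_1Nh}\max\{\gamma^{-K_1N},\gamma^{d/4}\}.$$

*Proof.* Take a function bounded by $1$, with Lipschitz constant $O(1/D)$, that equals $1$ on the first source, $-1$ on the second, and $y_p$ at each $x_p$. The data lie in a cube of side $O(UD)$. By Jackson's theorem, a polynomial $J$ of degree $O(N)$ approximates this function within $1/2$ on the cube.

Put $\gamma'=\min(\gamma,\eta)$. Then
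$$g=4J(x)\,T_N(|x|/r)\,T_N(|x-o|/r')\,e^{-\gamma'|x|^2}$$
separates $\mathcal T$. Its polynomial factor has degree $O(N)$ and coefficients $e^{O(Nh)}$. The first two facts in Section 2.2 give $\|g\|\le B$. Now apply (2.3). ∎

Let $\rho^2=3K_1Nh$. By the Chebyshev growth bound, there is $K_2\ge2$, depending only on $d$, with the following property. A polynomial of degree $M$ bounded by $1$ on the cube $[-2\rho,-\rho]^d$ is bounded by $K_2^M$ on the complex ball of radius $2\sqrt d\rho$. Put
$$M=\Big\lfloor\frac{Nh}{4\log K_2}\Big\rfloor,\qquad\gamma_*=\big(4\sqrt d\,K_2^{35K_1}\big)^{-4}.$$
Note that $\gamma_*$ does not depend on $\kappa$.

The validation set also has three parts.

1. The *outputs* are copies of a pair of points at the sites $p_+$ and $p_-$, with labels $+1$ and $-1$.
2. The *probes* are copies of the diameter $\omega_0$ of the first source.
3. The *guards* are pairs of points with opposite labels. There is one pair at each node of the tensor grid of zeros of $T_{M+1}$ in $[-2\rho,-\rho]^d$, and one *remote* pair at $D(-U,U,0,\dots,0)$.

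Take equally many outputs and probes, and enough that the guards form a fraction at most $\tau/3$ of $\mathcal V$. Then $n=O((m\log m)^d)$, and the outputs and the probes each form at least $4/9$ of $\mathcal V$.

### 4.2 Theoretical properties of the instance

In this subsection, $\gamma_*\le\gamma\le m^2$, so that $\epsilon\le\eta^{\gamma_*}$. Since $U^2/N\to\infty$, Lemma 4.2 gives
$$\sum_{i:\,|x_i-x|\ge UD/2}\alpha_ik_\gamma(x_i,x)\le\eta\epsilon\qquad\text{for every }x. \tag{4.1}$$

**Proposition 4.3.** *Consider a state with $b=O^*(1)$.*

*(i) The sum of the $\alpha_i$ is $O^*(A^2)$ on the first source, $O^*(A'^2)$ on the second, and $O^*(\eta A)$ on the circuit. Lemma 3.2 applies to $w_1+w_3+b$ at the first source, with $v=w_1$. It applies to $-w_2-b$ at the second source, with $v=-w_2$ and the origin moved to $o$.*

*(ii) Suppose also that $yf$ has mean at least $1/4$ on some perturbed diameter $\omega_0$ of the first source. Let $x_0=x_{(0,0)}$ and $E=w_1(x_0)$. Then $E\ge\frac14Ae^{-\gamma|x_0|^2}$, and the numbers $z_p$ defined by*
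$$\beta_p=-(-1)^{|p|}E\epsilon^{|p|}z_p$$
*form a $\xi$-run with*
$$\xi=O^*\big(\eta^{\gamma_*}+1/(E\epsilon^{L-1})\big).$$
*At every output $x$ belonging to $p_\pm$, we have $w(x)=E\epsilon^L\big(I_{p_\pm}+O(\xi)\big)$.*

*Proof.* (i) For a circuit point $x_p=t\omega$ with $t>0$, let $\psi_p=\sum_{k>3N}u_k(t)e_{k,\omega}$. By (3.2), $|\psi_p|\le A^{-5/2}$ on $B_r$. The numbers $u_k(t)^2$ are Poisson probabilities with mean $2\gamma t^2$, and $t^2\ge mh$. Hence
$$\|k_\gamma(x_p,\cdot)-\psi_p\|^2\le2^{3N}e^{-\gamma t^2}\le e^{-2m}. \tag{4.2}$$
We also have $\sum_{p'\ne p}k_\gamma(x_p,x_{p'})\le1/4$, the sum being over the circuit. Together with (3.3), these bounds show that
$$g=g_0+4\|g_0\|\sum_py_p\psi_p$$
separates the union of the first source and the circuit. Its norm is $O^*(A)$.

Let $S$ be the sum of the $\alpha_i$ over this union. By (2.1) and (4.1),
$$\|w_1+w_3\|^2\le(2+|b|)S,\qquad S\le\langle w_1+w_3,g\rangle. \tag{4.3}$$
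Therefore $\|w_1+w_3\|=O^*(A)$ and $S=O^*(A^2)$. The same argument with a translate of $-g_0$, of radius $r'$, gives the bounds $O^*(A')$ and $O^*(A'^2)$ for the second source.

By (4.2), $|w_1(x_p)|\le e^{-m}\|w_1\|+1$. Condition (2.1) at the circuit point with the largest $\alpha_p$ now gives
$$\textstyle\sum_p\alpha_p=O^*(1+e^{-m}\|w_1\|).$$
Since $\|w_1\|\le\|w_1+w_3\|+\sum_p\alpha_p$, we obtain $\|w_1\|=O^*(A)$ and $\|w_3\|\le\sum_p\alpha_p=O^*(\eta A)$. The remaining hypothesis of Lemma 3.2 follows from (2.2) and (4.1).

(ii) Lemma 3.2(i) gives $\lambda_N(w_1,\omega_0)\ge A/3$. The direction $\omega$ of $x_0$ is within $\delta$ of $\omega_0$, so $\|e_{N,\omega}-e_{N,\omega_0}\|\le\sqrt N\delta$. By Lemma 3.2(ii),
$$E\ge\tfrac14Au_N(|x_0|)\ge\tfrac14Ae^{-\gamma|x_0|^2}.$$

We also have $\|w_1+w_3\|\ge A/4$. Since $S\le nC$, (4.3) gives $A^2=O^*(C)$. Hence $\alpha_p<C$ throughout the circuit. Condition (2.1) then says that $\beta_p$ is the projection onto $y_p\mathbb R_+$ of
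$$y_p-b-w_1(x_p)-w_2(x_p)-\sum_{p'\ne p}\beta_{p'}k_\gamma(x_p,x_{p'}).$$
Divide this expression by $-(-1)^{|p|}E\epsilon^{|p|}$ and examine its terms.

*The circuit.* A site $p'$ with $p-p'=(i,j)$ contributes
$$-(-1)^{i+j}\,\epsilon^{-i-j}k_\gamma(x_p,x_{p'})\,z_{p'} .$$
On the exact grid,
$$\epsilon^{-i-j}k_\gamma(x_p,x_{p'})=\epsilon^{\,i(i-1)+j(j-1)}.$$
The exponent vanishes for $(i,j)=(1,0),(0,1),(1,1)$, and these three terms give (3.6). The shift of the attenuator produces its two factors $2^{-\gamma/2}$. The perturbation changes the three coefficients by factors $1+O^*(\eta)$.

For any other $p'$, the exponent is at least $\max\{2,\frac12\sqrt{i^2+j^2}\}$. The shift and the perturbation reduce it by at most $2\sqrt{i^2+j^2}/D$. So the coefficient has modulus at most $\epsilon$.

*The first source.* It contributes exactly $1$ at $(0,0)$. At any other site, $|x_p|^2-|x_0|^2\ge\ell h|p|$. For $t^2\ge N/\gamma$, the derivative of $\log u_N$ with respect to $t^2$ is at most $-\gamma/2$. Lemma 3.2(ii) therefore gives
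$$w_1(x_p)=O^*(E\epsilon^{\ell|p|/2})=O^*(E\epsilon^{|p|+1}).$$

*The remaining terms.* The terms $y_p$, $b$ and $w_2(x_p)$ contribute $O^*(1/(E\epsilon^{L-1}))$, because $|p|\le L-1$.

Thus $z$ is a $\xi$-run with
$$\xi=O^*\big(\eta^{\gamma_*}(1+\max|z_p|)+1/(E\epsilon^{L-1})\big).$$
By Lemma 3.3(i), the term involving $\max|z_p|$ can be absorbed into the left-hand side. The same expansion gives the value of $w$ at an output, since $L$ is even and $|w_2|\le\eta\epsilon$ there. ∎

### 4.3 Unsatisfiable formulas

*Proof of Theorem 4.1(ii).* Suppose that a feasible point has $V<1/3$. Then $yf\ge-n$ on $\mathcal V$. The mean loss on the outputs is below $3/4$, and so is the mean loss on the probes. Consequently:

- **(a)** some output pair $x_+,x_-$ has $w(x_+)-w(x_-)>1/2$;
- **(b)** $yf$ has mean greater than $1/4$ on some probe diameter.

If $C=0$ or $\gamma=0$, then $f$ is constant, contrary to (a). Three cases remain.

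*Case $\gamma\ge m^2$.* The outputs are at distance at least $D/2$ from all training points. There, $|w|\le B^2e^{-\gamma h/4}<1/4$, contrary to (a).

*Case $\gamma_*\le\gamma\le m^2$.* The remote guards and (4.1) give $|b|\le n+1$. By (b), both parts of Proposition 4.3 apply. Lemma 3.3(ii) gives
$$w(x_+)-w(x_-)\le E\epsilon^L\big(-2+O^*(\eta^{\gamma_*})\big)+O^*(\epsilon)<1/2,$$
contrary to (a).

*Case $\gamma<\gamma_*$.* On the complex ball of radius $\rho/\sqrt\gamma$,
$$|w|\le Be^{2\rho^2}=e^{7K_1Nh}\gamma^{-K_1N}.$$
Let $P$ be the Taylor polynomial of $f$ of degree $M$. For large $m$, we have $M\ge4K_1N$ and $Nh\le5M\log K_2$. Cauchy's estimates on the complex ball of radius $2\sqrt d\rho$ give
$$|f-P|\le2e^{7K_1Nh}\gamma^{-K_1N}(2\sqrt{d\gamma})^M\le2\big(2\sqrt d\,K_2^{35K_1}\gamma^{1/4}\big)^M\le1.$$

Let $S$ be the maximum of $|P|$ on the guard cube. Each node carries guards of both labels. Markov's inequality therefore bounds $|P|$ at the nodes by $O^*(1+\delta S)$. Chebyshev interpolation gives $S=O^*(1+\delta S)$, so $S=O^*(1)$.

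It follows that $f=O^*(K_2^M)=O^*(\eta^{-N/4})$ on the complex unit ball. On $B_r$, the function $f$ is thus within $O^*(\eta^{3N/4})$ of its Taylor polynomial of degree $N-1$. By (2.2), Lemma 3.1 applies to $F=f$ with $a_N=0$. So the mean of $yf$ on every probe diameter is $O^*(\eta)$, contrary to (b). ∎

### 4.4 Satisfiable formulas

*Proof of Theorem 4.1(i).* For $C>0$ and $\gamma\in[1,2]$, consider the state with $b=0$. It solves a strictly convex quadratic program over a box, so it is unique and continuous in $(C,\gamma)$. It is feasible for $(\mathcal M)$ whenever $Q=0$. Write $Q=Q_1+Q_2+Q_3$ according to the three parts of $\mathcal T$.

By Proposition 4.3(i), there is a constant $a_1$ such that $\alpha_i<m^{a_1}A^2$ on the first source and $\alpha_i<m^{a_1}A'^2$ on the second. Consider the rectangle of hyperparameters
$$C=m^{a_1}A^2(A'/A)^{2t},\qquad(t,\gamma)\in[0,1]\times[1,2].$$
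Throughout it, $y_if(x_i)\ge1$ on the first source. Lemma 3.2(i) gives $\lambda_N(w_1,\omega)\ge1.4A$ for $\omega\in\Omega$. Since $N$ is even, this also holds for $\omega\in-\Omega$. The nonnegative cubature weights give the same bound for the spherical mean. By Lemma 3.2(iii),
$$A\le Q_1+Q_3=O^*(A). \tag{4.4}$$

At $t=1$, the same reasoning applies to the second source and gives $Q_2\le-A'=-m^{a_2}A$.

At $t=0$, we use that $\alpha_i<C$ implies $y_iw_2(x_i)>0$ on the second source. Summing over that source and applying Lemma 3.2(i),
$$\|w_2\|^2=\sum\alpha_iy_iw_2(x_i)\le C\sum y_iw_2(x_i)=O^*\big(A^2(\|w_2\|/A'+\eta)\big).$$
Hence $\|w_2\|=O^*((m^{-a_2}+\sqrt\eta)A)$. Lemma 3.2(iii) gives
$$Q_2=O^*\big((m^{-a_2}+\sqrt\eta+\eta m^{a_2})A\big).$$

Choose $a_2$ sufficiently large, and then $\kappa$. In view of (4.4), $Q>0$ at $t=0$ and $Q<0$ at $t=1$.

Browder's theorem [4] states that a continuous family of self-maps of $[0,1]$, indexed by a compact interval, has a connected set of fixed points meeting both end fibres. Apply it to the projection of $t+Q(t,\gamma)$ onto $[0,1]$. We obtain a connected subset of $\{Q=0\}$ that meets both $\gamma=1$ and $\gamma=2$. All its points are feasible for $(\mathcal M)$.

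Proposition 4.3(ii) applies on this set. Since $|x_0|^2\le3Uh$ and $\gamma\le2$,
$$\log(E\epsilon^L)\ge N(h-1)-46Uh-2\ge Uh .$$
Thus $z$ is a continuously varying $\xi$-run with $\xi=O^*(\eta^{\gamma_*})$. By Lemma 3.3(iii), at some point of the set all outputs have $yf\ge1$.

At that point, the probes have loss $O^*(\eta)$ by Lemma 3.2(i). At the guards, $|f|\le B^2e^{-\rho^2}\le1$, so each has loss at most $2$. Therefore $V\le2\tau/3+O^*(\eta)\le\tau$. ∎

**Remark 4.4.** At the point just found, the hyperparameters are positive, the training points are distinct, and $x_0$ is a free support vector. So the constraint qualification MPCC-MFCQ-C of [20] holds there. Furthermore, the proof of Lemma 3.3(iii) realises every truth assignment. The site computing $X_k^+$ is a support vector exactly when the $k$-th bit is $1$. For a formula with $m$ variables, the feasible set thus meets at least $2^m$ complementarity branches after every admissible perturbation.

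## 5 Smoothed complexity and the dimension

In the *smoothed model*, an adversary chooses labelled points in the unit ball. Each coordinate then receives independent $\mathcal N(0,\sigma^2)$ noise, where $0<\sigma\le1$. An algorithm may read the resulting coordinates to any precision. We assume that both labels occur in $\mathcal T$.

**Theorem 5.1.** *Let $\nu$ be the least integer with $\binom{\nu+d}{d}\ge n$. Restrict $(\mathcal M)$ to $1/R\le\gamma\le R$, leaving $C$ unrestricted, and let $\tau,p\in(0,1)$. With probability at least $1-p$, an explicit grid of*
$$\big(ndR/(\sigma p)\big)^{O(\nu)}\,\tau^{-4}$$
*hyperparameter pairs contains one that attains the infimum of $V$ within $\tau$.*

*Proof.* Write $x_i=\bar x_i+\sigma G_i$, and condition on all training points except $x_i$. By dimension counting, a nonzero polynomial $P_i$ of degree at most $\nu$ vanishes at those points. Normalise it so that $\mathbb E\,P_i(x_i)^2=1$.

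The Carbery–Wright inequality [5] states that $\mathbb P(|P_i(x_i)|\le t)\le K\nu t^{1/\nu}$, with an absolute constant $K$. For related uses in smoothed analysis, see [2]. With probability at least $1-p$, we therefore have
$$|P_i(x_i)|\ge\big(p/(2K\nu n)\big)^\nu\quad(i\in\mathcal T),\qquad|G_i|^2\le2nd/p\quad(i\in\mathcal T\cup\mathcal V).$$

Expand $P_i$ in orthonormal Hermite polynomials of $(x-\bar x_i)/\sigma$. This shows that its monomial coefficients in that variable have absolute sum at most $\binom{\nu+d}{d}\sqrt{\nu!}$. Recentring at $x_i$ multiplies this bound by at most $(1+|G_i|)^\nu$. By Section 2.2, the functions $\chi_i=P_i\,k_\gamma(x_i,\cdot)/P_i(x_i)$ satisfy
$$\chi_i(x_j)=\delta_{ij},\qquad\|\chi_i\|\le W:=\big(ndR/(\sigma p)\big)^{O(\nu)},$$
simultaneously for all admissible $\gamma$.

Since $\beta_i=\langle w,\chi_i\rangle$, the kernel matrix has least eigenvalue at least $1/(nW^2)$. Applying (2.3) to $\sum y_i\chi_i$ shows that the feasible pairs $(\alpha,b)$ do not depend on $C$ once $C\ge n^2W^2+1$.

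Below this value, the dual SVM objective is $W^{O(1)}$-Lipschitz in $(\alpha,\gamma)$ and strongly convex in $\alpha$. Moving $(C,\gamma)$ by $t\le1$ therefore moves $\alpha$, and the values of $w$ on the data, by at most $W^{O(1)}\sqrt t$.

For $C>0$, the feasible biases form an interval whose endpoints are two fixed order statistics of the numbers $y_i-w(x_i)$. So the least value of $V$ at $(C,\gamma)$ also changes by at most $W^{O(1)}\sqrt t$. A grid of mesh $\tau^2W^{-O(1)}$, together with one point having $C=0$, suffices. ∎

Each grid point requires the approximate solution of one convex quadratic program and a convex minimisation in $b$. The proof also applies fold by fold to cross-validation.

**Corollary 5.2.** *Consider estimating the optimal value of $(\mathcal M)$ within $0.1$ in the smoothed model, with probability at least $2/3$ for every choice of the adversary.*

*(i) For fixed $d\ge2$, this cannot be done in time polynomial in $n$ and $1/\sigma$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomised Exponential Time Hypothesis, it cannot be done in time $\exp(o(n^{1/d}/\log n))\operatorname{poly}(1/\sigma)$. Both statements also hold with $\gamma$ restricted to $[n^{-2},n^2]$.*

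*(ii) With that restriction, time $(n/\sigma)^{O(n^{1/d})}$ suffices for fixed $d$. Time $\operatorname{poly}(n,d,1/\sigma)$ suffices if $d\ge n^a$ for a fixed $a>0$.*

*Proof.* Apply Theorem 4.1 with $\tau=0.01$, and add noise with $\sigma=n^{-c-1}$. With probability tending to one, every point moves by at most $n^{-c}$. The estimate then decides satisfiability. By the sparsification lemma [11], the hypothesis excludes time $2^{o(m)}$ for formulas with $m$ variables and $m$ clauses. This proves (i).

For (ii), use Theorem 5.1. We have $\nu\le dn^{1/d}+1$ in general, and $\nu=O(1)$ when $d\ge n^a$. ∎

## 6 Conclusion

Tuning the two hyperparameters of a Gaussian-kernel SVM is NP-hard to approximate, even in the plane and even after inverse polynomial noise is added to the data. This limits every global method for the model, including multi-start penalisation, relaxation and derivative-free search. For a polynomial bandwidth range, the smoothed cost is exponential in $n^{1/d}$ in fixed dimension, and polynomial when $d\ge n^{\Omega(1)}$.

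The lower bound is proved for a single training–validation split and for noise below $n^{-c}$. Its good solutions have exponentially large $C$. It remains open whether the result extends to $K$-fold cross-validation, to larger noise, or to data on a line.
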